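# How long a scaffold can an exact diffusion model build? A threshold at one half for the replacement method and SMCDiff

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model of whole proteins can build a scaffold around a given motif, either by the replacement method or by the particle filter SMCDiff. Both have been reported to deteriorate on long scaffolds, even for motifs cut from training proteins. But existing theory does not say at what length they must fail when the model is perfect. We show that the critical length is half of the protein. Suppose the model is exact for $N$ equally likely structures, and the motif carries a fraction $f$ of the squared distance from its parent structure to every average of the others. Then the replacement method completes the motif correctly with probability exactly $N^{-(1-2f)}$ if $f<1/2$, and with probability one otherwise. For mutually orthogonal structures, we show that SMCDiff (1) has the same threshold under multinomial resampling unless it uses polynomially many particles, and (2) for $f<1-1/\sqrt2$, passes from failure to success at $N^{\kappa}$ particles, where $\kappa=(1-f)^2/(1-f+f^2)$. Since $\kappa>1-2f$, on long scaffolds the particle filter costs polynomially more than rerunning the method it corrects.

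## 1 Introduction

Motif scaffolding asks for a protein that contains a prescribed functional fragment. Trippe et al. (2023) approach it by conditional sampling from an unconditional diffusion model. They show that the *replacement method* generates the wrong distribution of trajectories. They then correct it with a particle filter, SMCDiff, that is consistent as the number of particles grows. In their main experiment, they reveal a varying portion of a training protein and generate the rest. On a protein of 118 residues, replacement stops working beyond about 50 generated residues, while SMCDiff reaches 80.

One might attribute these limits to the network, and expect better training to remove them. In the present work, we ask how long a scaffold each sampler can build when the network makes no error. We take the exact diffusion model of a finite training set and a motif that occurs in only one training structure. The correct conditional distribution is then a point mass, so any failure is due to the sampler.

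We find that both samplers have a sharp transition where the scaffold becomes larger than the motif. Our contributions are (1) non-asymptotic bounds on the success probability of the replacement method for every finite training set, which coincide for balanced motifs, and (2) a phase diagram for SMCDiff on orthogonal training sets, with the exact particle exponent for long scaffolds.

### 1.1 Related work

**Error of the replacement method.** The method is due to Song et al. (2021). Trippe et al. (2023, Appendix D) compute its KL error over trajectories. Aghapour et al. (2026) bound this error by a conditional mutual information, and illustrate the bias on a three-point prior. In our setting, starting from pure noise, that information is $\log N$ for every motif size, so it does not locate a transition. Rout et al. (2023) prove sample recovery for a variant with repeated denoising, on data in a linear subspace. By contrast, we compute the probability that the output itself is correct.

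**Particle methods for diffusion models.** Wu et al. (2023), Cardoso et al. (2024) and Dou & Song (2024) develop other consistent samplers. Corenflos et al. (2025) remove the finite-particle bias with particle MCMC. Strasman et al. (2026) give non-asymptotic upper bounds on the error. To our knowledge, the number of particles that SMCDiff needs has not been determined as a function of motif size.

**Memorization.** Carlini et al. (2023) use inpainting to reconstruct training images, and Burns & Fridovich-Keil (2026) study posterior samplers under finite-sample priors. Biroli et al. (2024) use the random energy model of Derrida (1981) to find when an unconditional trajectory commits to a training point. We use the same model.

**Proof techniques.** Our argument for replacement is a scale-function calculation, as for Bessel processes. Li & Jiao (2025) make a related calculation for the reciprocal class probability under guidance. For SMCDiff we use unbiasedness of particle estimates (Del Moral, 2004), truncation of likelihood ratios in the spirit of Chatterjee & Diaconis (2018), and the decoding bound of Gallager (1965).

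## 2 Preliminaries

### 2.1 Scaffolding a motif from the training set

Let $a_1,\dots,a_N\in\mathbb R^d$ be distinct structures with probabilities $q_j>0$, where $N\ge2$. We split the coordinates into a motif $\mathcal M$ and a scaffold $\mathcal S$, and give the sampler $a_{1,\mathcal M}$. We measure the size of the motif by its share of squared distance:
$$
f_-=\inf_b\frac{\|(a_1-b)_{\mathcal M}\|^2}{\|a_1-b\|^2},\qquad f_+=\sup_b\frac{\|(a_1-b)_{\mathcal M}\|^2}{\|a_1-b\|^2}.
$$
Here $b\ne a_1$ ranges over the convex hull of $a_2,\dots,a_N$. We call the motif *balanced, with share $f$*, if $f_-=f_+=f$. We write $v_+=\max(v,0)$ for other real quantities $v$.

### 2.2 Exact diffusion models

We index time by the signal-to-noise ratio $t=\bar\alpha/(1-\bar\alpha)$, which increases during generation, and multiply the usual noisy state by $\sqrt{\bar\alpha}/(1-\bar\alpha)$ (see Montanari, 2023). The noised trajectory of a structure $a$ is then $\xi(t)=ta+B(t)$, with $B$ a standard Brownian motion. The posterior and the exact denoiser are
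$$
\pi_j\propto q_j\exp\big(\langle\xi,a_j\rangle-t\|a_j\|^2/2\big),\qquad m=\sum_j\pi_ja_j .
$$
The reverse process is $d\xi=m\,dt+dB$, started at zero. We write $p=\pi_1$ for the posterior probability of the correct structure.

## 3 The replacement method: Half of the protein is enough

The replacement method follows a noised trajectory of the motif and runs the reverse process on the scaffold. In continuous time, it is
$$
d\xi_{\mathcal M}=a_{1,\mathcal M}\,dt+dB_{\mathcal M},\qquad d\xi_{\mathcal S}=m_{\mathcal S}\,dt+dB_{\mathcal S}.\tag{1}
$$
We say that it *succeeds* if $\xi(t)/t\to a_1$.

**Proposition 3.1.** *For every training set and motif,*
$$
q_1^{(1-2f_-)_+}\le\mathbb P(\text{success})\le q_1^{(1-2f_+)_+}.
$$
*In particular, for equally likely structures and a balanced motif, the success probability is exactly $N^{-(1-2f)_+}$.*

Above one half, the output is exactly right even though the trajectory has the wrong distribution. Below one half, enlarging the training set makes the method worse. The formula is already informative for $N=2$, where every motif is balanced. For example, take a structure and one fixed mirror image of it, with equal weights. A motif of share $1/4$ then receives a scaffold of the correct handedness with probability $1/\sqrt2$.

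For typical motifs, the share is simply the fraction of residues revealed.

**Corollary 3.2.** *Consider $N\to\infty$ equally likely structures with $\log N=o(d)$, and fix $f\in(0,1)$. Suppose that either*

1. *all coordinates of all structures are independent standard Gaussians, and $|\mathcal M|/d\to f$; or*
2. *the coordinates are uniformly bounded, $a_1$ is at distance $\Omega(\sqrt d)$ from the convex hull of the others, and each residue (three coordinates) joins the motif independently with probability $f$.*

*Then, with probability tending to one over these choices, the success probability is $N^{-(1-2f)+o(1)}$ if $f\le1/2$, and is exactly one if $f>1/2$.*

Success above one half does not require a finite training set.

**Proposition 3.3.** *Let the data distribution have compact support containing $a_1$. Suppose that, for some $f>1/2$, every $b$ in the support satisfies $\|(a_1-b)_{\mathcal M}\|^2\ge f\|a_1-b\|^2$. Then the replacement method succeeds almost surely.*

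We prove these statements in Appendix A.

## 4 SMCDiff: The cost of going beyond one half

Section 4.1 specifies the training set and the algorithm. Section 4.2 gives the number of particles needed.

### 4.1 Particle filtering on unrelated structures

Fix $f\in(0,1)$ and put $s=1-f$. We take $N$ equally likely structures. Their motifs are mutually orthogonal with squared norm $f$, and their scaffolds are mutually orthogonal with squared norm $s$. This is the limiting geometry of the Gaussian training set as $d\to\infty$, and the motif is balanced with share $f$.

SMCDiff draws one noised trajectory of the motif and starts $K$ scaffold particles at zero. At each step of a schedule $0=t_0<\dots<t_T$, it does the following.

1. Weight each particle by the reverse-process density of the next motif value.
2. Resample $K$ particles, by multinomial or residual resampling.
3. Move each scaffold by the reverse transition, given the next motif value.

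Trippe et al. use transitions that factorize over motif and scaffold, for which the conditioning in step 3 has no effect. Exact transitions do not factorize, and the conditioning keeps the filter consistent.

We let $N\to\infty$ with $K=N^{c+o(1)}$, for a fixed $c\ge0$. We allow any schedule with
$$
T=N^{o(1)},\qquad \max_n(t_n-t_{n-1})=o(\log N),\qquad t_T/\log N\to\infty .
$$
We say that SMCDiff *succeeds* if the average of $p$ over the final particles tends to one in probability. We say that it *fails* if, with probability tending to one, every particle at every step has $p<1/\log N$. Choosing the best final particle therefore cannot repair a failure.

### 4.2 Long scaffolds require polynomially many particles

Define
$$
\kappa(f)=\frac{(1-f)^2}{1-f+f^2}.
$$

**Proposition 4.1.** *In the setting of Section 4.1:*

- **(a)** *If $f>1/2$, SMCDiff succeeds for every $c\ge0$.*
- **(b)** *If $f\le1/2$ and $c>\kappa(f)$, SMCDiff succeeds.*
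- **(c)** *If $f<1-1/\sqrt2$ and $0<c<\kappa(f)$, SMCDiff fails.*
- **(d)** *For every $f<1/2$ there is $c_0>0$ such that SMCDiff with multinomial resampling fails whenever $0\le c\le c_0$.*

Parts (a) and (d) show that a subpolynomial number of particles does not move the threshold. Parts (b) and (c) give the exact exponent once the scaffold exceeds about 71% of the protein.

This exponent makes SMCDiff more expensive than repetition. By Proposition 3.1, independent runs of the replacement method succeed after $N^{1-2f}$ attempts on average. A successful run is recognizable, because only then does the denoised motif $m_{\mathcal M}$ converge to the given motif. And
$$
\kappa(f)-(1-2f)=\frac{f(1-2f+2f^2)}{1-f+f^2}>0 .
$$
At $f=1/4$, for instance, repetition uses $N^{1/2}$ trajectories and SMCDiff needs $N^{9/13+o(1)}$.

Intuitively, a particle commits to some structure near time $2\log N$, but the noisy motif identifies the correct one only near time $(2/f)\log N$. A rare particle can postpone its commitment until the correct structure overtakes the others, and $\kappa$ is the cost of the cheapest postponement. The proof is in Appendix B.

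## 5 Discussion

A perfect model does not remove the dependence of these samplers on scaffold length. In the settings we study, both are correct when given more than half of the protein, and both pay a power of the training set size when given less.

**Reported experiments.** Half of the 118-residue test protein of Trippe et al. is 59 residues, compared with their reported limit of about 50 for replacement. Their 64 particles and 4269 training structures correspond to $c\approx1/2$. For this value, Proposition 4.1(b) gives success up to about 73 residues, compared with the reported 80. This agreement is only suggestive. Their network is learned, and their criterion accepts scaffolds other than the native one.

**Limitations.** Proposition 4.1 assumes orthogonal structures, which requires $d\ge2N$. Resampling may be more useful when structures fall into families. For $1-1/\sqrt2\le f<1/2$ we have not determined the exact exponent: we show only that $N^{c_0}$ particles are too few under multinomial resampling, and that $N^{\kappa(f)+\varepsilon}$ are enough.

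## Appendix A The replacement method: Proofs

**Proof of Proposition 3.1.** Let $U_j=q_j\exp(\langle\xi,a_j\rangle-t\|a_j\|^2/2)$, so that $dU_j=U_j\langle a_j,d\xi\rangle$. Put $D=a_1-m$. Itô's formula for $p=U_1/\sum_jU_j$, together with (1), gives
$$
dp=p\langle D,d\xi-m\,dt\rangle=p\|D_{\mathcal M}\|^2dt+p\langle D,dB\rangle .
$$
Hence, for $\theta\in(0,1]$,
$$
d(p^\theta)=\theta p^\theta\Big(\|D_{\mathcal M}\|^2-\frac{1-\theta}2\|D\|^2\Big)dt+\theta p^\theta\langle D,dB\rangle .\tag{2}
$$
We have $D=(1-p)(a_1-b)$ for some $b$ in the convex hull of the other structures. So $f_-\|D\|^2\le\|D_{\mathcal M}\|^2\le f_+\|D\|^2$.

Success is equivalent to $p\to1$. Indeed, $p\to1$ gives $m\to a_1$, and then $\xi/t\to a_1$ by (1). The converse follows from $\pi_j\propto q_je^{-t\|a_j-\xi/t\|^2/2}$.

For the upper bound, we may assume $f_+<1/2$ and take $\theta=1-2f_+$. By (2), $p^\theta$ is a supermartingale. Fatou's lemma gives $\mathbb P(p\to1)\le q_1^\theta$.

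For the lower bound, take $\theta\in(0,1]$ with $\theta\ge1-2f_-$. Then $p^\theta$ is a bounded submartingale, so it converges and has finite quadratic variation. On the event that its limit is positive, (2) therefore gives $\int_0^\infty\|D\|^2dt<\infty$. By Cauchy–Schwarz, $t^{-1}\int_0^tD\to0$, so $\xi/t\to a_1$ by (1). Thus the limit of $p$ is zero or one, and $\mathbb P(p\to1)=\mathbb E\lim p^\theta\ge q_1^\theta$. Take $\theta=1-2f_-$ if this is positive, and let $\theta\downarrow0$ otherwise. ∎

**Proof of Corollary 3.2.** Bernstein's inequality in case 1, or Hoeffding's in case 2, and a union bound give
$$
\langle(a_1-a_i)_{\mathcal M},(a_1-a_j)_{\mathcal M}\rangle=f\langle a_1-a_i,a_1-a_j\rangle+o(d)
$$
uniformly in $i,j\ge2$, with probability tending to one. By bilinearity, $\|(a_1-b)_{\mathcal M}\|^2=f\|a_1-b\|^2+o(d)$ on the convex hull. Also $\|a_1-b\|^2=\Omega(d)$ there. This is assumed in case 2, and follows in case 1 from $\langle a_1-a_i,a_1-a_j\rangle\ge d-o(d)$. So $f_\pm=f+o(1)$, and Proposition 3.1 applies. ∎

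**Proof of Proposition 3.3.** Translate so that $a_1=0$, and let $\bar m=t^{-1}\int_0^tm_{\mathcal S}$. By (1), $u=\xi/t$ equals $(0,\bar m)+o(1)$ almost surely, and $\bar m$ is bounded.

Let $q$ be the data distribution. The posterior is proportional to $e^{-t\|b-u\|^2/2}q(db)$. Its mass on $\{\|b-u\|>\|u\|+2\varepsilon\}$ is at most $e^{-t\varepsilon^2/2}/q(\|b\|\le\varepsilon)$, which tends to zero. For large $t$, every remaining point of the support satisfies
$$
\|b_{\mathcal S}\|^2\le(1-f)\|b\|^2\le2(1-f)\|b_{\mathcal S}\|\|\bar m\|+O(\varepsilon).
$$
Thus $\|m_{\mathcal S}\|\le2(1-f)\|\bar m\|+o(1)$. Averaging over time gives $\limsup\|\bar m\|\le2(1-f)\limsup\|\bar m\|$. Since $2(1-f)<1$, we have $\bar m\to0$. ∎

## Appendix B SMCDiff: Proof of Proposition 4.1

We state five lemmas in Section B.1, prove the proposition in Sections B.2 and B.3, and prove the lemmas in Section B.4.

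**Notation.** Put $H=\log N$. "With high probability" (w.h.p.) means with probability tending to one, and error terms are uniform over steps and particles. By Markov's inequality and a union bound, any $N^{o(1)}$ nonnegative variables are w.h.p. all at most $N^{o(1)}$ times their (conditional) means. We call this the *first-moment bound*.

Let $y_j=\langle\xi_{\mathcal M},a_{j,\mathcal M}\rangle$, $x_j=\langle\xi_{\mathcal S},a_{j,\mathcal S}\rangle$ and $z_j=x_j+y_j$, so that $\pi_j\propto e^{z_j}$. The $y_j$ are independent Brownian motions of variance rate $f$. Only $y_1$ has a drift, equal to $f$. Under $\mathbb P_0$, the $x_j$ are independent driftless Brownian motions of variance rate $s$. Under $\mathbb P_j$, the coordinate $x_j$ has drift $s$. The expectations $\mathbb E_0$ and $\mathbb E_j$ hold $y$ fixed. At time $t=t_n$, define
$$
\ell_j(t)=e^{y_j-ft/2},\quad L_n=\frac1N\sum_je^{z_j-t/2},\quad Z_n=\frac1N\sum_j\ell_j,\quad Z_n'=\frac1N\sum_{j\ge2}\ell_j .
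$$
Gaussian tails and the first-moment bound show that w.h.p., at every step,
$$
y_1=ft+o(H+t),\qquad\max_{j\ge2}y_j\le2\sqrt{tH},\qquad Z_n'\le N^{o(1)}.\tag{3}
$$

For two steps $n\le n'$, we write $\Delta=t_{n'}-t_n$, and $\Delta y_j$ and so on for increments. In one step, a particle receives the weight $\sum_j\pi_je^{\Delta y_j-f\Delta/2}$, after dropping a common factor. Each offspring draws a *label* $j$ with probability proportional to the $j$th term, and moves according to $\mathbb P_j$. The weight times the transition density relative to $\mathbb P_0$ is therefore $L_{n+1}/L_n$.

Let $\hat Z_n$ be the product of the average weights in the first $n$ steps. For a function $\varphi$ of a particle's ancestral path, let $\hat\gamma_n(\varphi)=\hat Z_nK^{-1}\sum_k\varphi(x^k)$. Both resampling schemes are unbiased. By induction, the mean of $\hat\gamma_{n'}(\varphi)$, given $y$ and the particles up to step $n$, is
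$$
\frac{\hat Z_n}K\sum_k\mathbb E_0\Big[\varphi\frac{L_{n'}}{L_n}\,\Big|\,x^k\Big]=\frac{\hat Z_n}K\sum_{k,j}\pi^k_j\,e^{\Delta y_j-f\Delta/2}\,\mathbb E_j[\varphi\mid x^k].\tag{4}
$$

The *planted law* of $(x,y)$ picks $J$ uniformly from $\{2,\dots,N\}$, adds drift $f$ to $y_J$, and draws $x$ from $\mathbb P_J$. Finally, put $\Psi(t)=H+t/2$ for $t\le2H$, and $\Psi(t)=\sqrt{2tH}$ for $t\ge2H$.

### B.1 Supporting lemmas

**Lemma B.1.** *W.h.p., $\log(\hat Z_{n'}/\hat Z_n)\ge-f\Delta/2-o(H+t_{n'})$ for all $n\le n'$.*

**Lemma B.2.** *Fix $C,\varepsilon>0$. Let $t\le CH$, and take between $N/2$ and $N$ independent variables $G_j\sim\mathcal N(0,t)$. Except with probability smaller than every power of $1/N$:*

1. *$\log\sum_je^{G_j}\ge\Psi(t)-\varepsilon H$;*
2. *if $t\ge2H+4$, removing the $\lceil H^2\rceil$ largest terms leaves a sum of at most $e^{\Psi(t)+o(H)}$.*

The next lemma says that the particles find any set of paths whose likelihood ratio stays below $K$.

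**Lemma B.3.** *Fix $y$, a step $n'$ and $\varepsilon>0$. Let $\nu$ be a law on scaffold paths, with density $R_n$ relative to $\mathbb P_0$ on the first $n$ steps. Suppose $\nu(A)\ge1/2$, and that $R_nZ_n/L_n\le KN^{-\varepsilon}$ on $A$ for all $n\le n'$. Then $\hat\gamma_{n'}(1_AR_{n'}/L_{n'})\ge1/4$ with probability at least $1-9TN^{-\varepsilon/2}$.*

Let $\sigma$ be the first step at which some particle has $p\ge1/H$. Failure means that w.h.p. there is no such step.

**Lemma B.4.** *Fix $\lambda\in[0,1]$ and $f<1/2$. W.h.p., if $\sigma=n$ and $t=t_n$, then*
$$
\log\hat Z_n\le(c-1+\lambda)H+\frac t2\Big(f-\frac{\lambda}{1+\lambda s}\Big)+o(H+t),\tag{5}
$$
$$
\log\hat Z_n\le cH+2\sqrt{tH}+t\Big(\frac f2-\frac1{4s}\Big)+o(H+t).\tag{6}
$$

**Lemma B.5.** *If $0<c<1$, then w.h.p. $\hat Z_n\ge N^{-o(1)}$ whenever $t_n\le2cH/f$.*

### B.2 Success and the exact exponent

We write $\rho=1-fs=s+f^2$, so that $\kappa=s^2/\rho=1-f/\rho$.

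**Proof of (a).** Let $t=t_T$, so that $H=o(t)$. Choose $\theta\in(0,1]$ with $\delta=\theta(f-s-\theta s)>0$. We have $1-p\le\sum_{i\ge2}e^{\theta(z_i-z_1)}$. Under any $\mathbb P_j$, the difference $x_i-x_1$ has mean at most $st$ and variance $2st$. So (3) gives $\mathbb E_j[1-p]\le e^{-\delta t+o(t)}$. By (4), the mean of $\hat\gamma_T((1-p)^2)$ given $y$ is
$$
\frac1N\sum_{j\ge2}\ell_j\,\mathbb E_j[1-p]\le e^{-ft/2-\delta t+o(t)}.
$$
Lemma B.1 gives $\hat Z_T\ge e^{-ft/2-o(t)}$. Hence the particle average of $(1-p)^2$ tends to zero. ∎

**Proof of (b).** Let $t_*$ be the grid time nearest to $2H/\rho^2$. Under $\nu$, give $x_1$ drift $s^2$ before $t_*$ and drift $s$ afterwards. Leave the other coordinates driftless. Note that $f\le\rho^2$, since $\rho\ge3/4$. The following estimates hold w.h.p. over $y$ and $x\sim\nu$.

For $t=t_n\le t_*$, we have $\log R_n=sx_1-s^3t/2=s^3t/2+o(H)$. Also $Z_n\le N^{o(1)}$ by (3). Lemma B.2, applied to $z_2,\dots,z_N$, gives $\log L_n\ge-(\sqrt{t/2}-\sqrt H)_+^2-o(H)$. The resulting bound on $R_nZ_n/L_n$ increases with $t$, so
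$$
\frac1H\log\frac{R_nZ_n}{L_n}\le\frac{s^3}{\rho^2}+\Big(\frac1\rho-1\Big)^2+o(1)=\kappa+o(1).
$$

For $t\ge t_*$, we have $R_n=Qe^{x_1-st/2}$, where
$$
\log Q=(s-1)x_1(t_*)+(s-s^3)t_*/2=sf^2H/\rho^2+o(H).
$$
Keeping only the first term of $L_n$ gives $R_n/L_n\le NQ/\ell_1$. By (3),
$$
\frac{R_nZ_n}{L_n}\le Q\Big(1+\frac{NZ'_n}{\ell_1}\Big)\le N^{sf^2/\rho^2+1-f/\rho^2+o(1)}=N^{\kappa+o(1)}.
$$

Let $A$ be the set of paths that satisfy these estimates. W.h.p. over $y$, we have $\nu(A)\ge1/2$. Since $c>\kappa$, Lemma B.3 applies with $n'=T$. It gives $\hat Z_T\ge N^{-O(1)}\ell_1(t_T)$, which tends to infinity. Meanwhile $\mathbb E\hat\gamma_T(1-p)=\mathbb EZ_T'\le1$. So the particle average of $1-p$ tends to zero. ∎

**Proof of (c).** Suppose $\sigma=n$, and put $t=t_n$.

If $t\le2cH/f$, take $\lambda=f/\rho$, for which $\lambda/(1+\lambda s)=f$. Then (5) gives $\hat Z_n\le N^{c-\kappa+o(1)}$. This contradicts Lemma B.5.

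If $t>2cH/f$, then $H=O(t)$. Lemmas B.1 and B.5 bound $\hat Z_n$ from below, and (5) with $\lambda=1$ bounds it from above:
$$
cH-\frac{ft}2-o(t)\le\log\hat Z_n\le cH+\frac{ft}2-\frac t{2(1+s)}+o(t).
$$
This is impossible when $2f(2-f)<1$, that is, when $f<1-1/\sqrt2$. ∎

### B.3 Failure everywhere below one half

**Proof of (d).** Assume $c\le1$. Since $f<1/(4s)$, Lemma B.1 and (6) rule out $t_\sigma>CH$, for some $C=C(f)\ge1$. From now on, all times are at most $CH$.

Consider the *reduced system*, which runs the same algorithm on the same $y$ with structure 1 deleted from the model. Its particles still carry the driftless coordinate $x_1$, which affects nothing else. Put $F=\log\sum_{j\ge2}e^{z_j}$. Equation (4) and Lemma B.1 hold for this system, with labels $j\ge2$ and $L_n=e^{F-t_n/2}/(N-1)$.

We show that its particles keep $F$ far above $z_1$, and then couple it to the full system. Fix $\varepsilon=(s-f)/20$. The constants $g$ and $\eta$ below depend only on $f$, and $c_0$ is chosen last.

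*Step 1: the profile of each particle.* By (4), for any event $E$, the mean of $\hat\gamma_n(1_E)$ is the planted probability of $E$. W.h.p. $\hat Z_n/K\ge N^{-O(1)}$, so an event of superpolynomially small planted probability occurs for no particle. Apply Lemma B.2 to the $z_j$ with $j\ne1,J$. W.h.p. every particle has $F\ge\Psi(t)-o(H)$. For $t\ge2H+4$, all but $\lceil H^2\rceil+1$ *leading* labels together contribute at most $e^{\Psi(t)+o(H)}$ to $e^F$.

*Step 2: a gap opens.* Apply (4) with $\varphi=L_n/L_{n'}$. The first-moment bound gives $\hat Z_{n'}e^{-\Delta F+\Delta/2}\le N^{c+o(1)}\hat Z_n$ along every ancestral path. By Lemma B.1,
$$
\Delta F\ge s\Delta/2-cH-o(H).
$$
At $t_\circ=2H/s^2$, we have $\Psi(t_\circ)=st_\circ$ and $\Psi'(t_\circ)=s/2$. By strict concavity, there is $g\in(0,1)$ such that the tangent line at $t_\circ$ exceeds $\Psi(t)+2gH$ for $t\ge t_\circ+\varepsilon H$. If $c<g$, every particle therefore has $F\ge\Psi(t)+gH$ at these times. Its non-leading labels then have posterior mass at most $N^{-g+o(1)}$.

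*Step 3: the gap doubles the growth rate.* Put $\eta=\varepsilon g/C$. Consider steps $n<n'$ with $t_n\ge t_\circ+\varepsilon H$ and $\Delta\le gH$. Call a path *slow* if $\Delta F\le s\Delta-\eta H$. We bound the right side of (4) for the indicator of this event.

The future increments of $y$ are independent of the particles at step $n$. By the first-moment bound, the non-leading labels contribute at most $KN^{-g+o(1)}$ to the double sum.

There are at most $N^{c+o(1)}$ leading labels over all particles, so w.h.p. all of them have $|\Delta y_j|\le(2\sqrt c+o(1))H$. Take $2\sqrt c<\eta/4$. Since $\Delta F\ge\log\pi_j+\Delta x_j+\Delta y_j$, a slow path has either $\pi_j\le N^{-\eta/2}$ or $\Delta x_j\le s\Delta-\eta H/4$. The second event has $\mathbb P_j$-probability at most $N^{-\eta^2/32}$.

The first-moment bound and Lemma B.1 now bound the number of slow paths by
$$
N^{c+o(1)}\big(e^{f\Delta/2}N^{-g}+N^{2\sqrt c-\eta^2/32}\big).
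$$
For small $c$, this is less than one. Chaining at most $3C/g$ such intervals, and using $\Psi(t)\ge st$ for $t\le t_\circ$, we obtain for all particles and times
$$
F\ge\max\{\Psi(t),st\}-5\varepsilon H\ge ft+\tfrac34(s-f)H .
$$
The last inequality uses $\Psi(t)\ge ft+H$ for $t\le H$, and $st\ge ft+(s-f)H$ for $t\ge H$.

*Step 4: coupling.* In the reduced system, each particle's $x_1$ has law $\mathcal N(0,st)$, because selection ignores it. A union bound and (3) give $z_1\le ft+(2\sqrt{Cc}+o(1))H$. For small $c$, the full model would therefore assign $p\le e^{z_1-F}\le N^{-(s-f)/2}$ to every reduced particle.

Under multinomial resampling, both systems draw $K$ independent (parent, label) pairs, with probabilities proportional to $\pi_j^ke^{\Delta y_j}$. At the same configuration, their posteriors differ by $2p$ in $\ell^1$. W.h.p. every one-step increment of every $y_j$ is $o(H)$. While the systems agree and the bound on $p$ holds, the two laws of a pair thus differ by at most $N^{-(s-f)/2+o(1)}$ in total variation.

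There are $KT$ draws. If $c<(s-f)/2$, the systems can be coupled to agree up to time $CH$ w.h.p. This rules out $t_\sigma\le CH$. ∎

### B.4 Proofs of the lemmas

**Proof of Lemma B.1.** Let $\bar\pi$ be the particles' average posterior before a step. By Jensen's inequality, the log average weight is at least $\langle\bar\pi,\Delta y\rangle-f\Delta/2$. Given the past, the first term is Gaussian with nonnegative mean and variance at most the step length. Its sum over an interval of length $\Delta$ is therefore below $-\sqrt{6\Delta\log(TH)}$ with probability at most $(TH)^{-3}$. Take a union bound over intervals, and use $\log(TH)=o(H)$. ∎

**Proof of Lemma B.2.** The case $t=0$ is trivial. For part 1, put $v=(1-\delta)\min\{t,\sqrt{2tH}\}$ with $\delta>0$ small. The number of $G_j\ge v$ is binomial with mean $Ne^{-v^2/(2t)-o(H)}\ge N^{\delta-o(1)}$. It is at least half of its mean, except with probability $\exp(-N^{\delta-o(1)})$. Finally, $v+H-v^2/(2t)\ge\Psi(t)-O(\delta H)$.

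For part 2, put $v_r=\sqrt{2t(H+2-\log r)}$. The $r$th largest variable exceeds $v_r$ with probability at most $(eN/r)^re^{-rv_r^2/(2t)}=e^{-r}$. Summed over $r\ge H^2$, this is superpolynomially small. Concavity and $t\ge2H+4$ give $v_r\le\sqrt{2t(H+2)}-\log r$. Hence $\sum_{r\le N}e^{v_r}\le e^{\Psi(t)+O(1)}(1+H)$. ∎

**Proof of Lemma B.3.** Put $h_n=R_n\,\nu(A\mid\text{first }n\text{ steps})/L_n$, so that $h_n\le KN^{-\varepsilon}/Z_n$. By (4), $M_n=\hat\gamma_n(h_n)$ is a martingale with $M_0=\nu(A)$.

Given step $n-1$, the value $\hat Z_n$ is known. The offspring are then independent under either scheme, since residual resampling uses fixed parents together with independently drawn ones. Bounding each variance by a second moment gives
$$
\operatorname{Var}(M_n\mid\text{step }n-1)\le N^{-\varepsilon}(\hat Z_n/Z_n)M_{n-1}.
$$
Stop just before the first $n$ with $\hat Z_n>N^{\varepsilon/2}Z_n$. Since $\hat Z_n$ has mean $Z_n$, stopping occurs with probability at most $TN^{-\varepsilon/2}$. The stopped martingale has variance at most $TN^{-\varepsilon/2}\nu(A)$. By Chebyshev's inequality, it ends below $\nu(A)/2$ with probability at most $8TN^{-\varepsilon/2}$. ∎

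**Proof of Lemma B.4.** Write $p_n$ for the value of $p$ at step $n$, and let $\mathrm{err}_n=\mathbb P_1(p_n\le1/2)$. If $\sigma=n$, then
$$
\hat Z_n/(KH)\le\hat\gamma_n\big(p_n1\{p_{n-1}\le1/2\}\big).
$$
By (4), the right side has mean $\ell_1(t_n)\,\mathrm{err}_{n-1}/N$ given $y$. So w.h.p., $\sigma=n$ implies
$$
\log\hat Z_n\le(c-1)H+ft_n/2+\log\mathrm{err}_{n-1}+o(H+t_n).\tag{7}
$$

If $p\le1/2$, then $S=\sum_{j\ge2}e^{\theta(z_j-z_1)}\ge1$ for every $\theta\in(0,1]$. Average $S^\lambda$ at time $t$ over $x\sim\mathbb P_1$ and over $y_2,\dots,y_N$. By Jensen's inequality, the result is at most
$$
(Ne^{\theta^2t/2})^\lambda\exp\big(-\theta\lambda(y_1+st)+\theta^2\lambda^2st/2\big).
$$
Take $\theta=1/(1+\lambda s)$. The first-moment bound and (3) give
$$
\log\mathrm{err}\le\lambda H-\frac{\lambda t}{2(1+\lambda s)}+o(H+t).
$$
Alternatively, average $S$ over $x$ alone, with $\theta=1/(2s)$. Then (3) gives
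$$
\log\mathrm{err}\le H+2\sqrt{tH}-t/(4s)+o(H+t).
$$
Substituting these two bounds in (7), with $t_n-t_{n-1}=o(H)$, gives (5) and (6). ∎

**Proof of Lemma B.5.** Fix a grid time $t'=t_{n'}\le2cH/f$, and write $Z'=Z'_{n'}$. Since $ft'<2H$, Lemma B.2 gives $Z'\ge N^{-o(1)}$ w.h.p. Take
$$
\nu=\frac1{NZ'}\sum_{j\ge2}\ell_j(t')\,\mathbb P_j,\qquad\text{so that}\qquad Z'R_n=\frac1N\sum_{j\ge2}\ell_j(t')e^{x_j(t_n)-st_n/2}.
$$
Fix $\varepsilon>0$. Under the planted law, except with probability $N^{-\Omega(1)}$, every $n\le n'$ satisfies
$$
\log(Z'R_n)\le\Big(\frac{ft'+st_n}2-H\Big)_++\varepsilon H,\qquad\log L_n\ge\Big(\frac{t_n}2-H\Big)_+-\varepsilon H .
$$
For the first bound, use a Gaussian tail for the term $J$ and Markov's inequality for the rest. For the second, use Lemma B.2 when $t_n\le2H$, and the term $J$ otherwise.

Let $A$ be the event that these bounds hold. By the definition of $\nu$, $\mathbb E[Z'\nu(A^c)]$ is at most the planted probability of $A^c$. Hence $\nu(A)\ge1/2$ w.h.p.

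The first positive part above exceeds the second by at most $(c-f)_+H$. Also $Z_n\le N^{o(1)}$, by (3) and $c<1$. So $R_nZ_n/L_n\le N^{(c-f)_++3\varepsilon}$ on $A$. Since $(c-f)_+<c$, Lemma B.3 applies for small $\varepsilon$. As $R_{n'}/L_{n'}\le1/Z'$, it gives $\hat Z_{n'}\ge Z'/4\ge N^{-o(1)}$.

To cover all steps at once, apply this at finitely many times spaced at most $\delta H$ apart, use Lemma B.1 between them, and let $\delta\downarrow0$. ∎
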